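# When Do Teams of Associative Reward-Penalty Elements Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The associative reward-penalty ($A_{R-P}$) algorithm of Barto and Anandan converges for a single element whenever the input patterns are linearly independent. We ask whether several such elements, sharing their patterns and one success signal, can be kept from converging by nothing more than overlap between the patterns. For logistic elements we give an exact answer. Convergence holds for teams of all sizes, on almost all tasks, if and only if the patterns are orthogonal or the penalty parameter $\lambda$ equals 1. In every other case there are open sets of tasks on which, with positive probability, the learning process forever imitates a prescribed smooth flow. On the other hand, on each fixed task a team of any size approaches its rest points, which are approximate Nash equilibria, once $\lambda$ is small enough.

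## I. INTRODUCTION

Barto and Anandan [1] designed the $A_{R-P}$ element as a learning automaton that generalizes: a weight change made for one pattern alters the response to every pattern that overlaps it. Their theorem shows that this interference is harmless for one element and linearly independent patterns. The weights converge for every $\lambda\in(0,1]$, and the limiting action probabilities do not depend on the angles between the patterns. Since the element was meant to be used in groups, it is natural to ask whether the interference remains harmless there.

We study the simplest group, a *team* of elements that see the same pattern and receive the same evaluation of their joint action. The elements have no conflict of interest. The patterns, being independent, can be assigned arbitrary responses. We prove that such a team settles when $\lambda$ is small, when $\lambda$ is near 1, or when the patterns are orthogonal. We also prove that any overlap, however slight, together with any fixed $\lambda\in(0,1)$, permits essentially arbitrary behavior. Two patterns suffice.

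Groups of $A_{R-P}$ elements have been simulated since [2], but Mehlig's notes [3] record the lack of a general convergence proof for more than one output element. The closest theory concerns neighboring algorithms. Williams [4] showed that the logistic rule with $\lambda=0$ is a stochastic gradient method. Teams using reward-inaction or gradient rules are analyzed in [5], [6], and recently by Li, Lai, and Wang [7]. Lakshmivarahan [8] treats reward-penalty automata, including pairs of them, without pattern input. The process considered here is not a gradient method, and these results do not apply to it.

Our negative result is in the tradition of Smale [9] and of Andrade, Frongillo, and Piliouras [10]. The latter showed that replicator dynamics in general matrix games can approximate any flow for a finite time. With a common payoff, however, replicator dynamics increase that payoff monotonically. Chaos has been found in potential games [11], but it is produced there by step sizes that stay large. In our construction the payoff is common, the step sizes vanish, and the conclusion holds for the stochastic algorithm over infinite time.

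## II. TEAMS OF $A_{R-P}$ ELEMENTS

A team has $N$ elements with weight vectors $\theta_1,\dots,\theta_N\in\mathbb R^n$. At step $k$ it receives a pattern $x$ from $\{x^{(1)},\dots,x^{(m)}\}$. Element $i$ emits $a_i=1$ if $\theta_i\cdot x$ plus a noise term is positive, and $a_i=-1$ otherwise. Given the pattern $x^{(y)}$ and the joint action $a\in\{-1,1\}^N$, the environment announces failure with probability $c_y(a)$, and success otherwise. We call these $m2^N$ numbers the *table* of the task.

Let $\bar a_i$ be the expectation of $a_i$ given the weights and the pattern. Each element applies the rule of [1]:

$$
\theta_i[k+1]-\theta_i[k]=
\begin{cases}
\rho_k(a_i-\bar a_i)\,x & \text{on success},\\
\lambda\rho_k(-a_i-\bar a_i)\,x & \text{on failure},
\end{cases}
\tag{1}
$$

where $0<\lambda\le1$. The following conditions are assumed throughout.

(C1): The patterns are linearly independent.

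(C2): Patterns are drawn independently, $x^{(y)}$ having probability $\xi_y>0$.

(C3): The noise terms are independent, with distribution function $1/(1+e^{-2r})$. Thus $\bar a_i=\tanh(\theta_i\cdot x)$.

(C4): The $\rho_k\ge0$ are deterministic, $\sum\rho_k=\infty$, and $\sum\rho_k^2<\infty$.

(C5): The smallest entry $c_{\min}$ of the table is positive. The largest entry is denoted by $c_{\max}$.

Condition (C3) selects the distribution used in the simulations of [1]. Other logistic temperatures reduce to it by rescaling the weights and the step sizes.

## III. THE MEAN UPDATE

Let $u_y=(\theta_i\cdot x^{(y)})_{i\le N}$, and call $u=(u_1,\dots,u_m)\in(\mathbb R^N)^m$ the *state*. Weight changes lie in the span of the patterns, so the weights converge if and only if the state does. Let $G$ be the Gram matrix of the patterns, and let $A=G^{-1}$. Besides the ordinary dot product and norm $|\cdot|$, we use

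$$
\langle u,u'\rangle=\sum_{y,y'}A_{yy'}\,u_y\cdot u'_{y'},\qquad \|u\|^2=\langle u,u\rangle .
$$

Put $\mu=2\lambda/(1+\lambda)$ and $\nu=1-\mu$. The failure probability for pattern $y$ is

$$
C_y(u_y)=\sum_a c_y(a)P_{u_y}(a),\qquad P_{u_y}(a)=\prod_i\frac{e^{a_iu_{y,i}}}{2\cosh u_{y,i}} .
$$

Define

$$
\Phi_y(u_y)=\log C_y(u_y)+\mu\sum_i\log\cosh u_{y,i}.
$$

The coefficients of $\rho_kx$ in (1) form the vector $(a-\bar a)-(1+\lambda)\mathbf 1_{\rm failure}(a-\nu\bar a)$. Given pattern $y$, its expectation is $-(1+\lambda)F_y(u_y)$, where

$$
F_y=E\{c_y(a)(a-\nu\bar a)\}=\nabla C_y+\mu C_y\bar a=C_y\nabla\Phi_y .
\tag{2}
$$

Consequently

$$
u[k+1]=u[k]+\rho_k\big(H(u[k])+D_k\big),\qquad
H_{y'}(u)=-(1+\lambda)\sum_yG_{y'y}\,\xi_yF_y(u_y),
\tag{3}
$$

where the $D_k$ are uniformly bounded martingale differences. The field $H$ is bounded and Lipschitz, and

$$
\langle H(u),u'\rangle=-(1+\lambda)\sum_y\xi_y\,F_y(u_y)\cdot u'_y .
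\tag{4}
$$

Its set of *rest points* is $\mathcal R=\{u:\nabla\Phi_y(u_y)=0\text{ for all }y\}$.

By (2), each pattern has a potential of its own. A logarithm of an objective plus a logarithmic barrier is a familiar form, appearing in Hofbauer's Lyapunov function for selection and mutation [12] and in Karmarkar's potential [13]. Here the factors $C_y$ vary separately, and so the potentials need not combine into one.

## IV. CONVERGENCE AND IMITATION THEOREMS

**Theorem 1.** *For each team and task there is a $\lambda_0>0$ such that $\operatorname{dist}(u[k],\mathcal R)\to0$ with probability 1, for all initial weights and step sizes, in each of these cases:*

*(a) $\lambda<\lambda_0$;*

*(b) $\lambda>(c_{\max}-c_{\min})/(c_{\max}+c_{\min})$;*

*(c) the patterns are mutually orthogonal.*

*In these cases the weights converge with probability 1 whenever $\mathcal R$ is finite. In case (b), $\mathcal R$ is a single point. For every $\lambda$, it is finite for almost every table. At a rest point, no element can raise the success probability for any pattern by as much as $\lambda$ by changing its own action probabilities.*

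For the second theorem, let $f$ be a smooth, compactly supported vector field on $\mathbb R^d$ with flow $S_t$. Let $K$ be a nonempty compact set with $S_t(K)\subset\operatorname{int}K$ for all $t>0$. For example, $K$ may be a trapping region for a limit cycle or for the Lorenz attractor.

**Theorem 2.** *Fix $\lambda\in(0,1)$, patterns that are not mutually orthogonal, their probabilities, and $\epsilon>0$. There exist a team size $N$, a nonempty open set of tables, a linear map $\Pi$ from states to $\mathbb R^d$, and $\alpha>0$ with the following property.*

*For each of these tables, and for all initial weights and step sizes, there is with positive probability a $k_0$ such that*

$$
\operatorname{dist}(\Pi u[k],K)\le\epsilon,\qquad |\Pi u[l]-S_s(\Pi u[k])|\le\epsilon
\tag{5}
$$

*whenever $l\ge k\ge k_0$ and $s=\alpha(\rho_k+\dots+\rho_{l-1})\le1$.*

*Moreover, there is an open set $U$ of initial states, with $\Pi U\supset\operatorname{int}K$, from which (5) holds with $k_0=1$ with probability tending to 1 as $\sum\rho_k^2\to0$.*

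The proofs are in Appendices I and II.

**Corollary.** *Fix $\lambda\in(0,1]$, the patterns, their probabilities, and the step sizes. The weights converge with probability 1, for every $N$ and almost every table, if and only if $\lambda=1$ or the patterns are mutually orthogonal.*

*Proof:* Sufficiency follows from Theorem 1. For necessity, take $K=\{v\in\mathbb R^2:\frac12\le|v|\le2\}$ and $\epsilon=1/10$. Let $f$ have radial velocity $1-|v|$ and angular velocity $\pi$ on $\frac14\le|v|\le3$. If (5) holds and $\Pi u[k]\to v$, then $\operatorname{dist}(v,K)\le\epsilon$ and $|v-S_1v|\le\epsilon$. This is impossible, because $S_1v$ lies on the opposite ray. Q.E.D.

**Remarks**

1) Theorem 2 applies to the patterns $(1,1)^{\rm T}$ and $(1,0)^{\rm T}$ used in [1], at every $\lambda\in(0,1)$. By Theorem 1, the resulting team approaches its rest points if $\lambda$ is either lowered or raised sufficiently. In particular, $\lambda_0$ cannot be chosen from the patterns alone.

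2) For $N=1$, the last assertion of Theorem 1 is $\epsilon$-optimality. For larger teams it does not imply global optimality.

3) By (2) and (4), the derivative of $H$ at a rest point is self-adjoint for $\langle\cdot,\cdot\rangle$. Its eigenvalues are therefore real, and linearization at rest points gives no sign of the oscillations.

4) The teams in Theorem 2 are large, and we do not estimate their size. Imitation means tracking over every late time window, whose length can be made arbitrary by rescaling $f$. It does not assert a conjugacy with the flow.

## V. DISCUSSION

### A. The Source of the Motion

The construction resembles an engine with two cranks. For each of two patterns we give $\Phi_y$ a circular valley. A state descending $\Phi_y$ cannot complete the circle unaided, since part of the way is uphill. The force on it, however, is proportional to $C_y\nabla\Phi_y$, and we can make $C_y$ small on the uphill part. Overlap couples the two patterns, so each can pull the other through its uphill part.

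This produces a clock. The clock then switches among several gradient fields, each multiplied by a different scalar function. Their average can be any vector field.

### B. Networks

A team is a network with one layer, so Theorem 2 rules out a general convergence theorem for $A_{R-P}$ networks at any fixed $\lambda\in(0,1)$. Theorem 1 does not cover interior elements, whose inputs are in general linearly dependent. We also do not know whether a team of only two elements can cycle under (C1).

## VI. CONCLUSION

For one $A_{R-P}$ element, linear independence is all that convergence requires of the patterns. For logistic teams with a fixed asymmetric penalty, the corresponding condition is orthogonality. Without it, the step sizes cannot ensure that learning settles, although a sufficiently small or nearly symmetric penalty does.

## APPENDIX I: PROOF OF THEOREM 1

We follow the differential equation method of stochastic approximation [14], giving the steps that are needed.

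(P1): Let $t_k=\sum_{j<k}\rho_j$. The series $\sum\rho_jD_j$ converges with probability 1. Set $z(t_k)=u[k]+\sum_{j\ge k}\rho_jD_j$ and interpolate linearly. Then $z(t_k)-u[k]\to0$. Since $\dot z=H(u[k])$ on $(t_k,t_{k+1})$, we also have $\dot z-H(z)\to0$.

(P2): We have $|\partial C_y/\partial u_{y,i}|\le E|a_i-\bar a_i|=1-\bar a_i^2$. Together with $|s|(1-\tanh^2s)\le1$ and $s\tanh s\ge|s|-1$, this gives

$$
u_y\cdot F_y(u_y)\ge\mu c_{\min}|u_y|-2N .
$$

By (4), $\langle u,H(u)\rangle$ is at most a negative multiple of $\|u\|$ for large $u$. Hence $z$ is bounded and $\mathcal R$ is compact. Let $\Omega$ be the compact set of limit points of $z$. By (P1) and Gronwall's inequality, $\Omega$ is forward invariant under the flow of $H$.

**Lemma 1.** *If a smooth function $L$ satisfies $\nabla L=0$ on $\mathcal R$ and $\nabla L\cdot H<0$ on $\Omega\setminus\mathcal R$, then $\Omega\subset\mathcal R$.*

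*Proof:* By Sard's theorem, $L(\mathcal R)$ has measure zero. If $\ell\notin L(\mathcal R)$, then $\nabla L\cdot H$ is negative on the compact set $\Omega\cap\{L=\ell\}$. So $L(z(t))$ cannot cross $\ell$ upward at late times. Such levels are dense, and therefore $L(z(t))$ converges. Thus $L$ is constant on the forward invariant set $\Omega$, which forces $\nabla L\cdot H=0$ there. Q.E.D.

**Lemma 2.** *For each $\ell>0$ there is a $\lambda_0>0$, depending only on $\ell$ and the task, such that for $\lambda<\lambda_0$ and all $y$,*

$$
\limsup_{t\to\infty}C_y(z_y(t))-\liminf_{t\to\infty}C_y(z_y(t))\le\ell .
$$

*Proof:* Let $J=\sum_y\xi_yC_y$, and let $g_-$ be the least eigenvalue of $G$. By (2), (3), and (P1), there is a constant $B$, independent of $\lambda$, such that at late times

$$
\frac{d}{dt}J(z)\le-g_-|\nabla J|^2+B\lambda,\qquad \Big|\frac{d}{dt}C_y(z_y)\Big|\le B .
\tag{6}
$$

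The function $C_y$ is a polynomial $p_y$ in $\bar a$, and $\partial C_y/\partial u_{y,i}=(1-\bar a_i^2)\,\partial p_y/\partial\bar a_i$. If all these expressions vanish at a point of $[-1,1]^N$, that point is critical for $p_y$ restricted to the open face containing it. A polynomial has finitely many critical values. So the values of the $p_y$ at such points form a finite set $\mathcal Z$. By compactness of the cube, for each $\eta>0$ there is a $\gamma(\eta)>0$ such that

$$
|\nabla J|\ge\gamma(\eta)\quad\text{whenever }\operatorname{dist}(C_y,\mathcal Z)\ge\eta\text{ for some }y .
$$

Let $\mathcal Z'=\{\sum_y\xi_ys_y:s_y\in\mathcal Z\}$, and put

$$
\eta_1=\frac{\ell}{3(|\mathcal Z|+1)},\qquad
\Delta=\frac{\eta_1g_-\gamma(\eta_1)^2}{2B},\qquad
\eta_2=\frac{\Delta}{2(|\mathcal Z'|+1)} .
$$

Choose $\lambda_0$ so that $2B\lambda_0\le g_-\min\{\gamma(\eta_1)^2,\gamma(\eta_2)^2\}$.

Suppose that the conclusion fails for some $y$. Then $C_y$ traverses infinitely often an interval of length $\eta_1$ whose distance from $\mathcal Z$ is at least $\eta_1$. By (6), each traversal lasts at least $\eta_1/B$ and lowers $J$ by at least $\Delta$. Hence $\limsup J-\liminf J\ge\Delta$.

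Some level strictly between these two limits has distance at least $\eta_2$ from $\mathcal Z'$. When $J$ is at that level, some $C_{y'}$ has distance at least $\eta_2$ from $\mathcal Z$, so $J$ is strictly decreasing by (6). But $J$ must cross that level upward infinitely often, a contradiction. Q.E.D.

**Lemma 3.** *In each of cases (a), (b), and (c), $\Omega\subset\mathcal R$. In case (b), $\mathcal R$ is a single point.*

*Proof:* (a) Let $g_+$ be the largest eigenvalue of $G$, and apply Lemma 2 with $\ell=c_{\min}g_-/(2g_+)$. Let $c_y^*$ be a limit value of $C_y(z_y(t))$. On $\Omega$ we then have $|c_y^*/C_y-1|\le g_-/(2g_+)$. Take $L=\sum_y\xi_yc_y^*\Phi_y$ and write $w_y=\xi_yF_y$. On $\Omega$,

$$
\nabla L\cdot H=-(1+\lambda)\sum_{y,y'}\frac{c_y^*}{C_y}\,G_{yy'}\,w_y\cdot w_{y'}\le-\frac{g_-}{2}|w|^2 .
$$

Lemma 1 applies.

(b) Write $P=P_{u_y}$ and $\tilde P(a)=c_y(a)P(a)/C_y$. Then

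$$
\nabla^2\Phi_y=\operatorname{Cov}_{\tilde P}(a)-\nu\operatorname{Cov}_P(a).
$$

We have $\tilde P\ge(c_{\min}/c_{\max})P$. Since a variance is a minimal mean square deviation, the covariance matrices satisfy the same inequality. Hypothesis (b) says exactly that $\nu<c_{\min}/c_{\max}$, so $\Phi_y$ is strictly convex. It tends to infinity with $|u_y|$, and hence has a unique critical point $u_y^*$. For $u\ne u^*$, equation (4) gives

$$
\langle u-u^*,H(u)\rangle=-(1+\lambda)\sum_y\xi_yC_y\,(u_y-u_y^*)\cdot\nabla\Phi_y<0 .
$$

Apply Lemma 1 with $L=\|u-u^*\|^2$.

(c) For $L=\sum_y\Phi_y$ we have $\nabla L\cdot H=-(1+\lambda)\sum_yG_{yy}\xi_yC_y|\nabla\Phi_y|^2$, and Lemma 1 applies again. Q.E.D.

**Lemma 4.** *For each $\lambda$, $\mathcal R$ is finite for almost every table. At a rest point, every unilateral gain is less than $\lambda$.*

*Proof:* The vectors $\partial F_y/\partial c_y(a)=P_{u_y}(a)(a-\nu\bar a)$ span $\mathbb R^N$. By the parametric form of Sard's theorem, zero is a regular value of every $F_y$ for almost every table. The compact set $\mathcal R$ is then discrete, hence finite.

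The function $C_y$ is affine in $\bar a_i$. By (2), its slope at a rest point is $-\mu C_y\bar a_i/(1-\bar a_i^2)$. The best change of $\bar a_i$ therefore lowers $C_y$ by $\mu C_y|\bar a_i|/(1+|\bar a_i|)<\mu/2<\lambda$. Q.E.D.

Since $u[k+1]-u[k]\to0$, approach to a finite set implies convergence. Lemmas 3 and 4 thus prove Theorem 1.

## APPENDIX II: PROOF OF THEOREM 2

We first build the motion on a submanifold for a model system. We then make the submanifold attracting, realize the model system by a large team, and pass to the random process. Along the way we use elementary forms of slow-manifold reduction [15], averaging [16], and the attainability argument of [14].

A *$\delta$-solution* of a vector field $Y$ on a Riemannian manifold is a piecewise $C^1$ curve, on a finite or infinite time interval, with $\|\dot z-Y(z)\|\le\delta$. We say that $Y$ *$\epsilon$-imitates $f$ through $\Pi$* if there are $\delta,\alpha>0$, an open set $U$ with $\Pi U\supset\operatorname{int}K$, and a compact set $\mathcal O$, such that every $\delta$-solution starting in $U$ stays in $\mathcal O$ and satisfies, wherever defined,

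$$
\operatorname{dist}(\Pi z(t),K)\le\epsilon,\qquad |\Pi z(t+s/\alpha)-S_s(\Pi z(t))|\le\epsilon\quad(0\le s\le1).
\tag{7}
$$

(P3): Imitation is preserved when $Y$ is multiplied by a positive constant. It is also preserved, with the same $U$, $\mathcal O$, and $\alpha$, when $Y$ is changed by at most $\delta/2$ on a neighborhood of $\mathcal O$. Finally, the maps $S_s$ with $s\le1$ are uniformly Lipschitz, so a uniformly small change in the curve $\Pi z$ increases the errors in (7) only slightly.

**Lemma 5.** *Let $\mathcal M$ be a smooth submanifold, closed as a subset, of a Euclidean space. Let $\pi$ be the nearest-point projection onto $\mathcal M$, and let $r(z)=z-\pi z$. Suppose that a field $Y$ on $\mathcal M$ $\epsilon$-imitates $f$ through a linear map $\Pi$. Let $\mathcal O'$ be a compact neighborhood of $\mathcal O$ in $\mathcal M$, and let $T_\eta=\{\pi z\in\mathcal O',\ \|r\|\le\eta\}$. Suppose that fields $H_\eta$ on the ambient space satisfy:*

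*(i) for small $\eta$, $\langle r,H_\eta\rangle<0$ at the points of $T_\eta$ with $\|r\|=\eta$;*

*(ii) $\sup_{T_\eta}\|D\pi\,H_\eta-Y\circ\pi\|\to0$ as $\eta\to0$.*

*Then $H_\eta$ $2\epsilon$-imitates $f$ through $\Pi$ for small $\eta$.*

*Proof:* Take $\eta$ small and then $\delta'$ small. Consider a $\delta'$-solution of $H_\eta$ starting in $\{\pi z\in U,\ \|r\|<\eta\}$. While it lies in $T_\eta$, its projection is a $\delta$-solution of $Y$ by (ii), and so remains in $\mathcal O$. Since $\frac{d}{dt}\|r\|^2=2\langle r,\dot z\rangle$, condition (i) prevents $\|r\|$ from reaching $\eta$. The curve therefore never reaches the boundary of $T_\eta$. As $\Pi z-\Pi\pi z=O(\eta)$, (P3) gives the result. Q.E.D.

The next lemma supplies the clock.

**Lemma 6.** *Let $0<g<1$ and $h=g\cos(\varphi_1-\varphi_2)$. There are smooth functions $\tau_1,\tau_2$ on the circle, each taking both signs, such that*

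$$
\dot\varphi_1-h\dot\varphi_2=\tau_1(\varphi_1),\qquad \dot\varphi_2-h\dot\varphi_1=\tau_2(\varphi_2)
\tag{8}
$$

*has a hyperbolic attracting periodic orbit $\varphi_2=\Lambda(\varphi_1)$. Here $\Lambda$ is an increasing diffeomorphism of the circle, and $\tau_2=0$ on $\Lambda(I)$ for some open arc $I$.*

*Proof:* Choose $\Lambda$ to fix three points $s_1,s_2,s_3$, with $\Lambda'(s_1)=g/2$ and $\Lambda'(s_2)=2/g$, and to solve $\Lambda'(s)=g\cos(s-\Lambda(s))$ on a short arc $I$ about $s_3$. These local prescriptions have positive slope, so they can be joined into a diffeomorphism.

On the graph of $\Lambda$, regard $h$ as a function of $s=\varphi_1$. For a positive periodic function $\sigma$, define

$$
\tau_1=\sigma(1-h\Lambda'),\qquad \tau_2\circ\Lambda=\sigma(\Lambda'-h).
$$

The graph is then an orbit of (8), with $\dot\varphi_1=\sigma$. The signs of $(\tau_1,\tau_2)$ are $(+,-)$ at $s_1$ and $(-,+)$ at $s_2$, and $\tau_2$ vanishes on $\Lambda(I)$.

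Nearby orbits satisfy $d\varphi_2/d\varphi_1=\Theta$, where $\Theta=(\tau_2+h\tau_1)/(\tau_1+h\tau_2)$. The logarithm of the derivative of the return map is the integral along the graph of

$$
\frac{\partial\Theta}{\partial\varphi_2}
=\frac{(1-h^2)\tau_1\tau_2'+(\tau_1^2-\tau_2^2)\,\partial h/\partial\varphi_2}{(\tau_1+h\tau_2)^2}.
$$

On the graph, $\tau_1+h\tau_2=\sigma(1-h^2)$. Substitution shows that the integrand equals $q\,\sigma'/\sigma$ plus terms independent of $\sigma$, where

$$
q=\frac{(1-h\Lambda')(\Lambda'-h)}{(1-h^2)\Lambda'} .
$$

The function $q$ is not constant, being zero on $I$ and negative at $s_1$. With $\sigma=e^{\ell q'}$ we get $\oint q\,\sigma'/\sigma=-\ell\oint(q')^2$. For large $\ell$ the return map is therefore a contraction. Q.E.D.

We now define the model system. On any Euclidean space write $\kappa(z)=e^{-\mu|z|^2/2}$. Give $(\mathbb R^{d+2})^m$ the inner product defined by $A$, as in Section III. For smooth functions $V_1,\dots,V_m$ on $\mathbb R^{d+2}$, define the field $Y_V$ by

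$$
\langle Y_V(z),z'\rangle=-\sum_y\kappa(z_y)\,\nabla V_y(z_y)\cdot z'_y .
\tag{9}
$$

**Lemma 7.** *For every $\epsilon>0$ there are closed submanifolds $\Gamma_y\subset\mathbb R^{d+2}$ and smooth functions $W_y$ such that the component of $Y_W$ tangent to $\mathcal M=\Gamma_1\times\dots\times\Gamma_m$ $\epsilon$-imitates $f$ through a linear map.*

*Proof:* *Step 1: the manifold.* Since $G$ is not diagonal, neither is $A$. Relabel the patterns so that $A_{12}\ne0$, and put

$$
g=\frac{|A_{12}|}{\sqrt{A_{11}A_{22}}}\in(0,1),\quad
R_1=A_{11}^{-1/2},\quad R_2=-\operatorname{sign}(A_{12})A_{22}^{-1/2},\quad
\beta=-\frac{A_{12}}{A_{22}} .
$$

Take $\tau_1,\tau_2,\Lambda,I$ from Lemma 6, and let $\mathrm e(\varphi)=(\cos\varphi,\sin\varphi)$. For $y=1,2$ we seek a center $b_y\in\mathbb R^2$ and a periodic function $W_y^0$ with

$$
-\kappa(b_y+R_y\mathrm e(\varphi))\,(W_y^0)'(\varphi)=\tau_y(\varphi).
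$$

Such a function exists exactly when

$$
\oint\tau_y(\varphi)\exp\big(\mu R_y\,b_y\cdot\mathrm e(\varphi)\big)\,d\varphi=0 .
$$

If $\tau_y(\varphi^*)\ne0$ and $R_yb_y$ is a large multiple of $\mathrm e(\varphi^*)$, this integral has the sign of $\tau_y(\varphi^*)$. Both signs occur, so a suitable $b_y$ exists by continuity.

Choose a smooth map $\zeta$ from the circle to $\mathbb R^d$, with compact support in $I$, that takes affinely independent constant values $\zeta_0,\dots,\zeta_d$ on disjoint open arcs $I_0,\dots,I_d\subset I$. Choose nonzero smooth functions $\chi_j\ge0$ with compact support in $\Lambda(I_j)$. Let $\mathcal M$ consist of the points

$$
z_1=\big(b_1+R_1\mathrm e(\varphi_1),\ \zeta(\varphi_1)\big),\quad
z_2=\big(b_2+R_2\mathrm e(\varphi_2),\ w\big),\quad z_y=0\ \ (y\ge3),
$$

with $w\in\mathbb R^d$. The coordinate $v=w-\beta\zeta(\varphi_1)$ is the restriction of a linear function of $z$. In the coordinates $(\varphi_1,\varphi_2,v)$,

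$$
\|\dot z\|^2=\big(1+A_{11}(1-g^2)|\zeta'|^2\big)\dot\varphi_1^2-2h\dot\varphi_1\dot\varphi_2+\dot\varphi_2^2+A_{22}|\dot v|^2 .
$$

The tangential component of $Y_W$ depends only on the restrictions of the $W_y$ to the $\Gamma_y$. We prescribe these restrictions and extend them smoothly. Take $W_y=0$ for $y\ge3$. With $W_y=W_y^0(\varphi_y)$ for $y=1,2$, the tangential equations are $\dot v=0$ and

$$
\begin{aligned}
\big(1+A_{11}(1-g^2)|\zeta'|^2\big)\dot\varphi_1-h\dot\varphi_2&=\kappa(\zeta)\,\tau_1,\\
\dot\varphi_2-h\dot\varphi_1&=\kappa(v+\beta\zeta)\,\tau_2 .
\end{aligned}
\tag{10}
$$

*Step 2: the clock.* Choose a thin closed annulus $\mathcal N$ about the orbit of Lemma 6, on whose boundary the field (8) points strictly inward and in which the return map contracts. Make it so thin that, on $\mathcal N$,

$$
\varphi_1\in\operatorname{supp}\zeta\ \Rightarrow\ \tau_2(\varphi_2)=0,\qquad
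\varphi_2\in\operatorname{supp}\chi_j\ \Rightarrow\ \varphi_1\in I_j .
\tag{11}
$$

Multiply $\zeta$ by a small positive constant, and restrict $v$ to a small closed ball $\mathcal B$ about 0. Then (10) is $C^1$-close to (8). It still points into $\mathcal N$, and it has a periodic orbit, depending smoothly on $v$, that attracts $\mathcal N$ at a uniform exponential rate.

Let $\bar\chi_j(v)>0$ be the time average of $\chi_j(\varphi_2)$ on this orbit, and put

$$
\omega_j(v)=\bar\chi_j(v)\,\kappa(v+\beta\zeta_j).
$$

By (11), system (10) on $\mathcal N$ depends on $v$ only through $\kappa(v)$. Hence $\bar\chi_j$ is even, and $\nabla\log\omega_j(0)=-\mu\beta\zeta_j$. After shrinking $\mathcal B$, the $d+1$ vectors $\nabla\log\omega_j(v)$ are affinely independent throughout $\mathcal B$.

*Step 3: the slow field.* Rescaling $\mathbb R^d$ changes only $\Pi$ and $\epsilon$, so we may assume that $K$ and the support of $f$ lie in $\operatorname{int}\mathcal B$. By affine independence there are unique smooth functions $B_0,\dots,B_d$ with

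$$
\sum_jB_j=0,\qquad -\sum_jB_j\nabla\log\omega_j=f .
$$

They have compact support in $\operatorname{int}\mathcal B$, and

$$
\sum_j\omega_j\nabla(B_j/\omega_j)=f .
\tag{12}
$$

Extend $B_j/\omega_j$ by zero, and replace $W_2$ on $\Gamma_2$ by

$$
W_2^0(\varphi_2)-\frac{\alpha A_{22}}{\kappa(b_2+R_2\mathrm e(\varphi_2))}\sum_j\chi_j(\varphi_2)\,(B_j/\omega_j)(w-\beta\zeta_j).
$$

On $\mathcal N\times\mathcal B$ this changes (10) by $O(\alpha)$. By (11), the equation for $v$ becomes

$$
\dot v=\alpha\sum_j\chi_j(\varphi_2)\,\kappa(v+\beta\zeta_j)\,\nabla(B_j/\omega_j)(v).
\tag{13}
$$

*Step 4: averaging.* By (12), the average of the sum in (13) over a time $T$, along solutions of (10), tends to $f(v)$ as $T\to\infty$. The convergence is uniform on $\mathcal N\times\mathcal B$.

Consider an $\alpha^2$-solution starting in $\mathcal N\times K$. For small $\alpha$, its angles remain in $\mathcal N$ while $v\in\mathcal B$. On each interval of length $T$ they stay within $O_T(\alpha)$ of a solution of (10) with $v$ frozen. The increment of $v$ over the interval is therefore

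$$
\alpha T\big(f(v)+o_{T\to\infty}(1)+O_T(\alpha)\big).
$$

This is Euler's scheme for $f$ with a small error. Let $\alpha\to0$ and then $T\to\infty$. Gronwall's inequality gives

$$
\sup_{0\le s\le2}|v(s/\alpha)-S_s(v(0))|\to0\qquad(\alpha\to0),
$$

uniformly over these solutions.

For small $\alpha$, then, $v$ remains inside $\mathcal B$. Also $v(1/\alpha)\in K$, because $S_1(K)\subset\operatorname{int}K$. The estimate can thus be restarted at every multiple of $1/\alpha$. Each window in (7) lies in one of the resulting intervals of length $2/\alpha$. Hence (7) holds for small $\alpha$, with $\Pi z=v$, $U=\operatorname{int}(\mathcal N\times K)$, and $\mathcal O=\mathcal N\times\mathcal B$. Q.E.D.

**Lemma 8.** *For every $\epsilon>0$ there are real trigonometric polynomials $V_y$ such that $Y_V$ $\epsilon$-imitates $f$ through a linear map.*

*Proof:* Apply Lemma 7 with $\epsilon/2$. Let $Q_y$ be a smooth function equal to $\frac12\operatorname{dist}(\cdot,\Gamma_y)^2$ near $\Gamma_y$. Set $V_y=W_y+(\ell/\eta)Q_y$, so that $Y_V=Y_W+(\ell/\eta)Y_Q$.

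At $p\in\mathcal M$ we have $Y_Q(p)=0$ and

$$
\langle DY_Q(p)z',z''\rangle=-\sum_y\kappa(p_y)\,(z'_y)^\perp\cdot(z''_y)^\perp,
$$

where $\perp$ denotes the ordinary component normal to $\Gamma_y$. This form is symmetric and negative semidefinite, with null space $T_p\mathcal M$. Hence $DY_Q(p)r$ is orthogonal to $T_p\mathcal M$. Moreover, $\langle r,DY_Q(p)r\rangle\le-c\|r\|^2$ for $r$ orthogonal to $T_p\mathcal M$, with $c>0$ uniform on $\mathcal O'$.

For $z=p+r$ with $p=\pi z$, we have $Y_Q(z)=DY_Q(p)r+O(\|r\|^2)$. Also, $D\pi(z)$ differs by $O(\|r\|)$ from the orthogonal projection onto $T_p\mathcal M$. Thus $D\pi\,Y_Q=O(\eta^2)$ on $T_\eta$, which gives (ii) of Lemma 5 for any fixed $\ell$. Where $\|r\|=\eta$,

$$
\langle r,Y_V\rangle\le\eta\Big(\sup_{T_\eta}\|Y_W\|-c\ell+O(\ell\eta)\Big).
$$

This gives (i) for a large fixed $\ell$. So $Y_V$ $\epsilon$-imitates $f$ for small $\eta$.

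Fix such an $\eta$. Cut off each $V_y$ outside a large cube, extend it periodically, and truncate its Fourier series. This approximates $\nabla V_y$ uniformly on the relevant compact set, and (P3) applies. Q.E.D.

**Lemma 9.** *For every $\epsilon>0$ there are $N$ and a nonempty open set of tables, with entries in $(0,1)$, for which $H$ $\epsilon$-imitates $f$ through a linear map. The map and the data $U,\mathcal O,\delta,\alpha$ are common to these tables.*

*Proof:* *Step 1: a Gaussian identity.* Take the $V_y$ from Lemma 8, and let $Z$ be a standard Gaussian vector in $\mathbb R^{d+2}$. Since $\lambda<1$, we have $\nu>0$. The operator $\psi\mapsto E\psi(\nu z+\sqrt\nu Z)$ sends the function $s\mapsto e^{|q|^2/(2\nu)}\cos(q\cdot s/\nu+q_0)$ to $z\mapsto\cos(q\cdot z+q_0)$. So each $V_y$ is the image of a trigonometric polynomial $\psi_y$. Adding a constant to both leaves $Y_V$ unchanged, and we use this to make $\psi_y>0$. Put

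$$
\tilde c_y(s)=\frac{\gamma}{\xi_y}\,e^{-\mu|s|^2/(2\nu)}\,\psi_y(s),\qquad \hat C_y(z)=E\,\tilde c_y(z+Z),
$$

with $\gamma>0$ so small that $0<\tilde c_y<1$. The identity

$$
|s-z|^2+\frac{\mu}{\nu}|s|^2=\frac{|s-\nu z|^2}{\nu}+\mu|z|^2
$$

gives $\xi_y\hat C_y=\gamma'\kappa V_y$, where $\gamma'=\gamma\nu^{(d+2)/2}$. Therefore

$$
\xi_y\big(\nabla\hat C_y+\mu\hat C_y\,z\big)=\gamma'\kappa\,\nabla V_y .
\tag{14}
$$

*Step 2: the team.* Divide $N=(d+2)M$ elements into $d+2$ blocks of size $M$. Let $\iota:\mathbb R^{d+2}\to\mathbb R^N$ be the isometry that places $z_j/\sqrt M$ in each coordinate of block $j$. Define the table by

$$
c_y(a)=\tilde c_y(\iota^{\rm T}a).
$$

By symmetry within blocks, $H$ is tangent to the subspace $\mathcal M=(\iota\mathbb R^{d+2})^m$. We identify this subspace isometrically with $(\mathbb R^{d+2})^m$.

Under $P_{\iota z}$, the vector $Z_M=\iota^{\rm T}a$ has coordinate means $\sqrt M\tanh(z_j/\sqrt M)$. Its second moments are bounded for bounded $z$. By the central limit theorem it converges in law to $z+Z$, and this remains true along any sequence $z_M\to z$. Since $\tilde c_y$ is bounded and continuous, it follows that, uniformly on compact sets, $C_y(\iota z)\to\hat C_y(z)$ and

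$$
\iota^{\rm T}F_y(\iota z)=E\{\tilde c_y(Z_M)(Z_M-\nu EZ_M)\}
\ \longrightarrow\ E\{\tilde c_y(z+Z)(Z+\mu z)\}=\nabla\hat C_y+\mu\hat C_y\,z .
$$

By (4), (9), and (14), $H|_{\mathcal M}\to(1+\lambda)\gamma'Y_V$ uniformly on compact sets. By (P3), $H|_{\mathcal M}$ $\epsilon$-imitates $f$ for all large $M$, with a set $\mathcal O$ independent of $M$. Fix a compact neighborhood $\mathcal O'$ of it.

*Step 3: transverse stability.* A vector $r$ is orthogonal to $\mathcal M$ exactly when each $r_y$ sums to zero on every block. At a point of $\mathcal M$ we then have $r_y\cdot\bar a=0$, and differentiating (2) gives

$$
r_y\cdot DF_y\,r_y=E\{c_y(a)(r_y\cdot a)^2\}-\nu C_y\sum_i(1-\bar a_i^2)\,r_{y,i}^2 .
$$

For $i\ne i'$, the number $E\{c_y(a)a_ia_{i'}\}$ depends only on the blocks containing $i$ and $i'$. Call it $p_j$ when both lie in block $j$. Because the block sums of $r_y$ vanish,

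$$
E\{c_y(a)(r_y\cdot a)^2\}=\sum_j(C_y-p_j)\sum_{i\in\text{block }j}r_{y,i}^2 .
$$

Furthermore, $(M-1)p_j=E\{c_y(a)(Z_{M,j}^2-1)\}$, so $p_j=O(1/M)$ on $\mathcal O'$. Hence

$$
r_y\cdot DF_y\,r_y\ge\big(\mu C_y-O(1/M)\big)|r_y|^2 .
$$

Since $C_y\to\hat C_y>0$ uniformly, the coefficient is positive on $\mathcal O'$ for large $M$.

Fix such an $M$. By (4), there is a $c>0$ such that $\langle r,H(p+r)\rangle\le-c\|r\|^2+O(\|r\|^3)$ for $p\in\mathcal O'$. This gives (i) of Lemma 5 with $H_\eta=H$, and (ii) holds by continuity. Extend $\Pi$ by composing it with the orthogonal projection onto $\mathcal M$. Then $H$ $2\epsilon$-imitates $f$, and $\epsilon$ was arbitrary. Finally, $H$ depends continuously on the table, so (P3) supplies the open set. Q.E.D.

**Lemma 10.** *If the table has entries in $(0,1)$ and $H$ $(\epsilon/2)$-imitates $f$ through a linear map, then the probabilistic conclusions of Theorem 2 hold.*

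*Proof:* Suppose that $u[k_0]\in U$. For $k\ge k_0$ set

$$
z(t_k)=u[k]-\sum_{j=k_0}^{k-1}\rho_jD_j,
$$

and interpolate linearly. Again $\dot z=H(u[k])$ on $(t_k,t_{k+1})$. Choose $\delta'$ small. If all these partial sums have norm at most $\delta'$, and $\rho_k\le\delta'$ for $k\ge k_0$, then $z$ is a $\delta$-solution starting in $U$. In that case (7) and (P3) give (5).

By Doob's maximal inequality, the conditional probability that some partial sum exceeds $\delta'$ in norm is $O(\sum_{j\ge k_0}\rho_j^2)$. This proves the last assertion of the theorem. For the first, it remains to show that $\Pr\{u[k_0]\in U\}>0$ for arbitrarily large $k_0$.

Fix $u^*\in U$, and prescribe the outcomes as follows. At each step present a pattern $y$ that maximizes $|u_y^*-u_y|$. Let $a_i$ be the sign of $u^*_{y,i}-u_{y,i}$, with ties broken arbitrarily, and let the evaluation be success. Then $a_i\bar a_i\le\tanh|u^*_{y,i}|<1$. So, for a constant $c>0$,

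$$
\langle u[k+1]-u[k],\,u^*-u[k]\rangle
=\rho_k\sum_i(1-a_i\bar a_i)\,|u^*_{y,i}-u_{y,i}|\ge c\rho_k\|u^*-u[k]\| .
$$

It follows that

$$
\|u[k+1]-u^*\|^2\le\|u[k]-u^*\|^2-2c\rho_k\|u[k]-u^*\|+O(\rho_k^2).
$$

By (C4), $\liminf\|u[k]-u^*\|=0$ along the prescribed sequence. Thus it visits $U$ at arbitrarily late steps, and each of its finite initial segments has positive probability. Q.E.D.

Lemmas 9 and 10 prove Theorem 2.

## REFERENCES

[1] A. G. Barto and P. Anandan, "Pattern recognizing stochastic learning automata," COINS Technical Report 84-30, 1984; *IEEE Trans. Syst., Man, Cybern.*, vol. 15, pp. 360–375, 1985.

[2] A. G. Barto, "Learning by statistical cooperation of self-interested neuron-like computing elements," *Human Neurobiology*, vol. 4, pp. 229–256, 1985.

[3] B. Mehlig, "Machine learning with neural networks," lecture notes, arXiv:1901.05639, 2019.

[4] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, vol. 8, pp. 229–256, 1992.

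[5] P. S. Sastry, V. V. Phansalkar, and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, pp. 769–777, 1994.

[6] V. V. Phansalkar and M. A. L. Thathachar, "Local and global optimization algorithms for generalized learning automata," *Neural Computation*, vol. 7, pp. 950–973, 1995.

[7] M. Li, W. Lai, and H. Wang, "Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates," arXiv:2610.29673, 2026.

[8] S. Lakshmivarahan, *Learning Algorithms: Theory and Applications.* New York: Springer-Verlag, 1981.

[9] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[10] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *Proc. Conf. on Learning Theory*, 2021; arXiv:2103.03405.

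[11] G. Palaiopanos, I. Panageas, and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," *Advances in Neural Information Processing Systems*, vol. 30, 2017.

[12] J. Hofbauer, "The selection mutation equation," *J. Math. Biol.*, vol. 23, pp. 41–53, 1985.

[13] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, pp. 373–395, 1984.

[14] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709, pp. 1–68, 1999.

[15] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.

[16] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. New York: Springer, 2007.
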